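\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\zb}[1]{\boldsymbol{#1}}
\newcommand{\Mir}{\mathcal{M}}
\newcommand{\Cos}{\mathcal{C}}
\newcommand{\SX}{\mathcal{X}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\CP}{\mathrm{C}\Pi}
\DeclareMathOperator{\sspan}{span}
\DeclareMathOperator{\mult}{mult}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{Discretizing spans of multivariate Chebyshev polynomials by
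rank-1 lattices without exponential oversampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\small
Let $I\subset\N_0^d$ be an arbitrary set of $n\ge2$ indices of total degree at
most $D$. We study unions of cosine transformed rank-1 lattices whose nodes
uniquely determine every polynomial in the span of the tensor product Chebyshev
polynomials with indices in $I$. K\"ammerer's construction uses $\OO(\log n)$
random lattices, each at least as large as the mirrored index set, which may have
$2^dn$ elements.

We remove this exponential factor. If the lattice sizes are random primes of
suitable magnitude and the generating vectors are uniformly distributed, then
$\OO(\log n)$ lattices with $\OO(n\log n\log(2D)+dn)$ nodes in total suffice, for
any fixed failure probability. For downward closed index sets the bound is
$\OO(n\log^2n)$, independently of $d$. Moreover, every index set admits a single
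such lattice of size $\OO(n^2\log(2D))$. The lattices are neither shifted nor
subsampled. The results concern unique reconstruction and give no bound on
condition numbers. The proof derives the full rank of a moment matrix from real
Birkhoff interpolation and transfers it to lattices by reduction modulo primes.
\end{abstract}

\section{Introduction}

Non-periodic functions of many variables are commonly approximated by polynomials
\[
P(\zb x)=\sum_{\zb k\in I}\hat c_{\zb k}T_{\zb k}(\zb x),\qquad
T_{\zb k}(\zb x):=2^{\|\zb k\|_0/2}\prod_{i=1}^d\cos(k_i\arccos x_i),
\qquad \zb x\in[-1,1]^d.
\]
Here $I\subset\N_0^d$ is a finite index set and $\|\zb k\|_0$ counts the nonzero
components of $\zb k$. A finite set $\SX\subset[-1,1]^d$ is a \emph{spatial
discretization} of $\CP(I):=\sspan\{T_{\zb k}\colon\zb k\in I\}$ if the Chebyshev
matrix $\zb C(\SX,I):=(T_{\zb k}(\zb x))_{\zb x\in\SX,\,\zb k\in I}$ has full
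column rank $n:=|I|$. Since adaptive methods produce index sets without
predictable structure, one needs discretizations for arbitrary $I$. Following
K\"ammerer~\cite{Kae24}, we ask that they be cheap to construct, have few nodes,
and support fast Fourier transforms (FFTs).

Without the last requirement the number of nodes is no obstacle. Any $n$ generic
nodes form a discretization, and $\OO(n\log n)$ suitably drawn and weighted nodes
form a stable one~\cite{CoMi17}. The standard way to obtain FFTs is to sample
along cosine transformed rank-1 lattices~\cite{PoVo15,KMNN21}. Under the
substitution $\zb x=\cos(2\pi\zb t)$, the polynomial $T_{\zb k}$ splits into
$2^{\|\zb k\|_0}$ exponentials, one for each choice of signs in $\zb k$. Their
frequencies form the mirrored index set $\Mir(I)$, of cardinality
\[
|\Mir(I)|=\sum_{\zb k\in I}2^{\|\zb k\|_0}\le 2^dn .
\]
The known bounds for arbitrary $I$ are governed by this number. Put
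$N_I:=\max_{\zb k\in I}\|\zb k\|_\infty$. Kuo, Migliorati, Nobile and
Nuyens~\cite{KMNN21} construct a single lattice of size $\OO(n|\Mir(I)|+N_I)$, and
Moussa and Chkifa~\cite{MoCh24} study their conditions on downward closed sets.
Building on the periodic case~\cite{Kae19}, K\"ammerer
\cite[Theorem~4.3]{Kae24} shows that $\lceil2\ln(n/\delta)\rceil$ lattices with
random generating vectors and a prime size $M>2\max(|\Mir(I)|-1,N_I)$ yield a
discretization with probability at least $1-\delta$. To our knowledge, this is
the best general bound so far for unions of complete lattices. Subsampling, as
developed by Bartel, K\"ammerer, Potts and Ullrich~\cite{BKPU24}, reduces a stable
lattice discretization to $\OO(n)$ irregularly selected nodes, but the FFTs keep
the lengths of the underlying lattices. The multiple-shift algorithm of Du and
Dick~\cite{DuDi26} for cosine spaces also passes through the Fourier coefficients
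of the periodized function.

In this paper we show that lattices need not be as large as the mirrored index
set. The relevant quantities are instead
\[
D_I:=\max_{\zb k\in I}\|\zb k\|_1
\qquad\text{and}\qquad
S_I:=\sum_{\zb k\in I}\|\zb k\|_0\le dn .
\]
We keep the construction of~\cite{Kae24}, except that the lattice sizes are
random primes of a different magnitude. Our main result,
Theorem~\ref{thm:main}, implies that for $n\ge2$ and any fixed failure
probability, $\OO(\ln n)$ such lattices with
\begin{equation}\label{eq:main_intro}
|\SX|\in\OO\bigl(n\ln n\,\ln(2D_I)+S_I\bigr)
\end{equation}
nodes in total discretize $\CP(I)$. Thus the number $\|\zb k\|_0$ of active
variables enters linearly instead of exponentially, and the degree enters only
logarithmically. Table~\ref{tab:bounds} compares the bounds.

\begin{table}[t]\centering\small
\begin{tabular}{lccc}
\toprule
\textsc{Approach}&\textsc{Lattices}&$|\SX|$&$|\SX|$ for $I\subset\{1,\dots,n\}^d$\\
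\midrule
\cite{KMNN21}&$1$&$n\,|\Mir(I)|+N_I$&$2^dn^2$\\
Corollary~\ref{cor:fixedL}&$1$&$n^2\ln(2D_I)$&$n^2\ln(dn)$\\
\midrule
\cite[Theorem~4.3]{Kae24}&$\ln n$&$(|\Mir(I)|+N_I)\ln n$&$2^dn\ln n$\\
Corollary~\ref{cor:nodes}&$\ln n$&$n\ln n\,\ln(2D_I)+S_I$&$n\,(d+\ln^2n)$\\
\bottomrule
\end{tabular}
\caption{Upper bounds for discretizations of $\CP(I)$, $n=|I|\ge2$, by complete
cosine transformed rank-1 lattices, up to constants that depend only on the
failure probability.}\label{tab:bounds}
\end{table}

The arguments in \cite{KMNN21,Kae24} look, for each $\zb k\in I$, for a sign
variant that does not alias with the variants of any other index. On our
lattices there may be exponentially more frequencies than residues, so we argue
differently. We show that each new lattice reduces the \emph{dimension} of the
space of polynomials vanishing at all previous nodes by a constant factor in
expectation. If such a polynomial, with integer Fourier coefficients, vanishes on
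a lattice of prime size $M$, then certain power moments of its spectrum are
divisible by $M$. The key fact, Theorem~\ref{thm:moments}, is that the first $4n$
moments in a generic direction determine the polynomial, whatever the size of
$\Mir(I)$.

Several tools are borrowed. Lemma~\ref{lem:pairs} is an instance of the classical
Budan--Fourier count and plays the role of the Atkinson--Sharma
theorem~\cite{AtSh69} on Birkhoff interpolation. The device of completing
interpolation conditions to pairs in order to prove linear independence follows
Garc\'ia-Marco and Koiran~\cite{GaKo17}. Bounding the dimension of an intersection
by the multiplicity of a zero of a determinant is the method of Guruswami and
Kopparty~\cite{GuKo16} for subspace designs. The passage from roots of unity of
prime order to congruences is familiar from proofs of Chebotarev's theorem,
cf.~\cite{Tao05}, and lattice sizes have been selected by counting prime divisors
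in~\cite{GIKV21}.

\begin{remark}\label{rem:scope}
Like \cite[Theorem~4.3]{Kae24}, our theorem asserts full column rank. It does not
control the condition number, and Section~\ref{ssec:cond} shows that random
lattices this small can be badly conditioned. The bound \eqref{eq:main_intro}
is of smaller order than the one in~\cite{Kae24} as soon as $|\Mir(I)|/n$ is large
compared with $\ln(2D_I)$. For small fixed $d$ the earlier bound can be the better
one, but by at most a factor $\OO(\ln(2D_I))$, because $n$ and $S_I$ do not exceed
$|\Mir(I)|$.
\end{remark}

Section~\ref{sec:pre} expresses the problem through integer matrices and quotes
two counting results. Section~\ref{sec:moments} determines the rank of the moment
matrix, and Section~\ref{sec:theory} proves the main theorem.
Section~\ref{sec:cons} treats a prescribed number of lattices, computational
costs, and conditioning.

\subsubsection*{Notation}
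Vectors and matrices are set in bold, $\zb h\cdot\zb y:=\sum_ih_iy_i$, and the
cosine acts on vectors componentwise. We write
$\Mir(I):=\{\zb h\in\Z^d\colon(|h_1|,\dots,|h_d|)\in I\}$ and
$\Mir(\zb k):=\Mir(\{\zb k\})$. Vectors in $\R^n$ are indexed by $I$, and kernels
are taken over $\R$ unless stated otherwise. For a prime $M$, the field with $M$
elements is $\F_M$. The \emph{order} of an entire function is the multiplicity of
its zero at $t=0$; it is $0$ if there is no such zero and $\infty$ for the zero
function. We set $0^0:=1$.

\section{Rank-1 lattices, moments, counting results}\label{sec:pre}

\subsection{Rank-1 lattices}

The cosine transformed rank-1 lattice of size $M\in\N$ with generating vector
$\zb z\in\Z^d$ is
\[
\Cos(\zb z,M):=\{\cos(2\pi j\zb z/M)\colon j=0,\dots,M-1\}\subset[-1,1]^d .
\]
The values $j$ and $M-j$ give the same node. For odd $M$, this set therefore
consists of $(1,\dots,1)$ and at most $(M-1)/2$ further nodes. We define the
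\emph{aliasing matrix} $\zb A(\zb z,M)=(a_{s,\zb k})\in\Z^{M\times n}$ by
\[
a_{s,\zb k}:=\bigl|\{\zb h\in\Mir(\zb k)\colon\zb h\cdot\zb z\equiv s\ (\mathrm{mod}\ M)\}\bigr|,
\qquad s=0,\dots,M-1,\quad \zb k\in I .
\]
Its column $\zb k$ is nonnegative and sums to $2^{\|\zb k\|_0}$.

\begin{lemma}\label{lem:kernel}
The set $\bigcup_{\ell=1}^L\Cos(\zb z_\ell,M_\ell)$ is a spatial discretization of
$\CP(I)$ if and only if $\bigcap_{\ell=1}^L\ker\zb A(\zb z_\ell,M_\ell)=\{\zb0\}$.
\end{lemma}
\begin{proof}
Write $P=\sum_{\zb k\in I}2^{\|\zb k\|_0/2}u_{\zb k}T_{\zb k}$ with $\zb u\in\R^n$.
The identity
$2^{\|\zb k\|_0/2}T_{\zb k}(\cos(2\pi\zb t))=\sum_{\zb h\in\Mir(\zb k)}\e^{2\pi\ii\zb h\cdot\zb t}$
gives
\begin{equation}\label{eq:dft}
P\bigl(\cos(2\pi j\zb z/M)\bigr)=\sum_{s=0}^{M-1}\bigl(\zb A(\zb z,M)\zb u\bigr)_s\,\e^{2\pi\ii js/M}.
\end{equation}
The discrete Fourier transform is invertible, so $P$ vanishes on $\Cos(\zb z,M)$
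exactly when $\zb A(\zb z,M)\zb u=\zb0$.
\end{proof}

\subsection{Moments}

With indeterminates $\zb y=(y_1,\dots,y_d)$, we define the moments and the
\emph{moment matrix}
\[
m_{r,\zb k}(\zb y):=\sum_{\zb h\in\Mir(\zb k)}(\zb h\cdot\zb y)^r\in\Z[\zb y],
\qquad
\zb W_I(\zb y):=\bigl(m_{r,\zb k}(\zb y)\bigr)_{0\le r<4|I|,\ \zb k\in I}.
\]
Expanding the power and summing over the signs yields
\begin{equation}\label{eq:multinomial}
m_{r,\zb k}(\zb y)=2^{\|\zb k\|_0}\sum_{\zb\nu\in(2\N_0)^d,\ \|\zb\nu\|_1=r}
\frac{r!}{\nu_1!\cdots\nu_d!}\prod_{i=1}^d(k_iy_i)^{\nu_i}.
\end{equation}
The generating function of the moments is
\begin{equation}\label{eq:genfun}
f_{\zb k}(t;\zb y):=\prod_{i=1}^d\cosh(k_iy_it)
=2^{-\|\zb k\|_0}\sum_{r=0}^\infty m_{r,\zb k}(\zb y)\frac{t^r}{r!}.
\end{equation}

\begin{lemma}\label{lem:congruence}
If $\zb u\in\Z^n$ and $\zb A(\zb z,M)\zb u=\zb0$, then
$\zb W_I(\zb z)\zb u\equiv\zb0\pmod M$.
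\end{lemma}
\begin{proof}
Grouping the frequencies $\zb h$ by the residue of $\zb h\cdot\zb z$ gives
$m_{r,\zb k}(\zb z)\equiv\sum_{s=0}^{M-1}s^ra_{s,\zb k}\pmod M$. Multiply by
$u_{\zb k}$ and sum over $\zb k\in I$.
\end{proof}

\subsection{Counting results}

For a nonzero $\Psi\in\F_M[\zb y]$ and $\zb z\in\F_M^d$, let $\mult(\Psi,\zb z)$ be
the smallest total degree of a monomial that occurs in $\Psi(\zb z+\zb y)$.

\begin{lemma}[{Dvir, Kopparty, Saraf, Sudan \cite[Lemma~8]{DKSS13}}]\label{lem:dkss}
If $M$ is prime and $\Psi\in\F_M[\zb y]$ is nonzero of total degree $\deg\Psi$,
then $\sum_{\zb z\in\F_M^d}\mult(\Psi,\zb z)\le M^{d-1}\deg\Psi$.
\end{lemma}

\begin{lemma}[{Rosser, Schoenfeld \cite[Corollary~3]{RoSc62}}]\label{lem:primes}
For real $\lambda\ge21$, the interval $(\lambda,2\lambda]$ contains more than
$3\lambda/(5\ln\lambda)$ primes.
\end{lemma}

\section{The rank of the moment matrix}\label{sec:moments}

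A linear combination of the functions $f_{\zb k}(\cdot\,;\zb y)$, $\zb k\in I$, is
a sum of up to $|\Mir(I)|$ exponentials. Counting terms bounds the order of a
nonzero combination only by $|\Mir(I)|-1$. We show that the order is less than
$4n$ for generic $\zb y$. The proof adds one variable at a time, and
Lemma~\ref{lem:step} ensures that the constant $4$ does not grow in the process.

\begin{lemma}\label{lem:pairs}
Let $q$ be a nonzero real polynomial of degree $m$. There are at most $m/2$ pairs
$(x,r)$ with $x\in\R$, $r$ even, $0\le r\le m$, and $q^{(r)}(x)=q^{(r+1)}(x)=0$.
\end{lemma}
\begin{proof}
Away from the finitely many zeros of $q,q',\dots,q^{(m)}$, let $\sigma(x)$ be the
number of $i\in\{0,\dots,m-1\}$ with $q^{(i)}(x)q^{(i+1)}(x)<0$. The function
$\sigma$ is locally constant, equals $m$ near $-\infty$, and equals $0$ near
$+\infty$.

Fix $x\in\R$. Call a maximal set $\{s,\dots,s+\mu-1\}\subset\{0,\dots,m\}$ of
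consecutive indices $i$ with $q^{(i)}(x)=0$ a run of length $\mu$. No run contains
$m$. For each $i$ in a run, $(q^{(i)})^2$ has a strict local minimum at $x$, so
$q^{(i)}q^{(i+1)}$ passes from negative to positive. The only other products that
can change sign at $x$ are the products $q^{(s-1)}q^{(s)}$ preceding a run with
$s\ge1$. Since $x$ is a zero of $q^{(s)}$ of multiplicity exactly $\mu$, such a
product changes sign only if $\mu$ is odd. Hence each run lowers $\sigma$ by at
least $2\lfloor\mu/2\rfloor$.

A run of length $\mu$ contains at most $\lfloor\mu/2\rfloor$ of the disjoint sets
$\{r,r+1\}$ with $r$ even. The total decrease $m$ of $\sigma$ is therefore at
least twice the number of pairs in question.
\end{proof}

\begin{lemma}\label{lem:step}
Let $B\subset[0,\infty)$ be finite with $|B|\ge2$. For each $a\in B$, let
$n_a\ge1$ and let $0=r_{a,0}<\dots<r_{a,n_a-1}$ be even integers with
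$r_{a,j}\le4j+2$. Put $n:=\sum_{a\in B}n_a$. Then every nontrivial real linear
combination of the $n$ functions $t^{r_{a,j}}\cosh(at)$ has order less than $4n$.
\end{lemma}
\begin{proof}
The set of all pairs $(a,r_{a,j})$ and $(-a,r_{a,j})$ has at most $2n$ elements.
We enlarge it to a set $E$ of exactly $2n$ elements by adding pairs $(x,0)$ with
new real numbers $x$. We claim that the linear map
\begin{equation}\label{eq:birkhoff}
q\mapsto\bigl(q^{(r)}(x),\,q^{(r+1)}(x)\bigr)_{(x,r)\in E}
\end{equation}
from the real polynomials of degree less than $4n$ to $\R^{4n}$ is bijective.

Suppose that its kernel contains some $q\ne0$, of degree $m<4n$. By
Lemma~\ref{lem:pairs}, at least $2n-m/2>0$ elements $(x,r)\in E$ satisfy $r>m$.
None of them is an added pair. Hence there is an $a\in B$ with $r_{a,j}>m$ for some
$j$, and we take the smallest such $j$. From $4j+2\ge m+1$ we get $j\ge(m-1)/4$.
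The $j$ exponents $r_{a,0},\dots,r_{a,j-1}$ are at most $m$, and so is $r_{b,0}=0$
for any $b\in B\setminus\{a\}$. The number of elements of $E$ with $r>m$ is thus at
most
\[
2(n-j-1)\le 2n-\frac m2-\frac32 .
\]
This contradiction proves the claim.

Now let $F(t)=\sum_{a,j}\gamma_{a,j}t^{r_{a,j}}\cosh(at)$ have order at least
$4n$. Differentiating the identity
$q(\frac{\mathrm d}{\mathrm dt})\e^{xt}|_{t=0}=q(x)$ with respect to $x$ gives
$q(\frac{\mathrm d}{\mathrm dt})(t^r\e^{xt})|_{t=0}=q^{(r)}(x)$. For every $q$ of
degree less than $4n$ we obtain
\[
0=q\Bigl(\frac{\mathrm d}{\mathrm dt}\Bigr)F\Big|_{t=0}
=\frac12\sum_{a,j}\gamma_{a,j}\bigl(q^{(r_{a,j})}(a)+q^{(r_{a,j})}(-a)\bigr).
\]
Fix $(a,j)$. As \eqref{eq:birkhoff} is surjective, we can choose $q$ such that
$q^{(r)}(x)$ is $1$ for $(x,r)=(a,r_{a,j})$ and $0$ for all other $(x,r)\in E$.
Because $B\subset[0,\infty)$, only the term with index $(a,j)$ remains, and
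$\gamma_{a,j}=0$.
\end{proof}

\begin{theorem}\label{thm:moments}
For every $d\in\N$ and every finite nonempty $I\subset\N_0^d$, some
$|I|\times|I|$ minor of $\zb W_I(\zb y)$ is a nonzero polynomial.
\end{theorem}
\begin{proof}
Call $\zb y\in\R^d$ \emph{regular for $I$} if $\zb W_I(\zb y)$ has rank $n=|I|$.
By \eqref{eq:genfun}, this means that every nontrivial real linear combination of
the $f_{\zb k}(\cdot\,;\zb y)$, $\zb k\in I$, has order less than $4n$. It suffices
to find one regular vector. Then some minor is a nonzero polynomial, and almost
every vector is regular.

We use induction on $d$. For $d=1$ and $y=1$, the rows $r=0,2,\dots,2n-2$ form, up
to column scaling, a Vandermonde matrix in the distinct numbers $k^2$, $k\in I$.

Let $d\ge2$, and let $B$ be the set of last components of the elements of $I$. For
$a\in B$ put $I_a:=\{\zb k'\in\N_0^{d-1}\colon(\zb k',a)\in I\}$ and $n_a:=|I_a|$.
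By the induction hypothesis we can fix $\zb y'\in\R^{d-1}$ that is regular for
every nonempty subset of every $I_a$. For $\varepsilon>0$ we have
\begin{equation}\label{eq:split}
f_{(\zb k',a)}\bigl(t;(\varepsilon\zb y',1)\bigr)=f_{\zb k'}(\varepsilon t;\zb y')\cosh(at).
\end{equation}
If $|B|=1$, then $(\zb y',1)$ is regular for $I$, since a common factor $\cosh(at)$
does not change orders. So let $|B|\ge2$.

The space $U_a:=\sspan\{f_{\zb k'}(\cdot\,;\zb y')\colon\zb k'\in I_a\}$ has
dimension $n_a$ and consists of even entire functions. Gaussian elimination on
Taylor coefficients yields a basis
\[
g_{a,j}(t)=t^{r_{a,j}}+\text{terms of higher degree},\qquad j=0,\dots,n_a-1,
\]
with even exponents $r_{a,0}<\dots<r_{a,n_a-1}$. These exponents are exactly the
orders of the nonzero elements of $U_a$. We have $r_{a,0}=0$, because
$f_{\zb k'}(0;\zb y')=1$. A subset of $I_a$ with $j+1$ elements gives a subspace of
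$U_a$ of dimension $j+1$, in which $j+1$ distinct orders occur. By the choice of
$\zb y'$ they are all less than $4(j+1)$. As they are even, $r_{a,j}\le4j+2$.

By \eqref{eq:split}, the $n$ functions
\[
\varepsilon^{-r_{a,j}}g_{a,j}(\varepsilon t)\cosh(at),\qquad a\in B,\quad 0\le j<n_a,
\]
arise from the $f_{\zb k}(\cdot\,;(\varepsilon\zb y',1))$, $\zb k\in I$, by an
invertible linear transformation. Consider the $4n\times n$ matrix of their Taylor
coefficients of degree less than $4n$. As $\varepsilon\to0$, it converges to the
corresponding matrix of the functions $t^{r_{a,j}}\cosh(at)$, which has rank $n$ by
Lemma~\ref{lem:step}. Full column rank is an open condition, so
$(\varepsilon\zb y',1)$ is regular for $I$ when $\varepsilon$ is small.
\end{proof}

\section{Multiple rank-1 lattices of random prime sizes}\label{sec:theory}

The proof of Theorem~\ref{thm:moments} uses the ordering of the reals, and the
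minors may vanish identically modulo particular primes. For this reason we also
randomize the lattice size. Given $\lambda\ge21$, we say that $(\zb z,M)$ is
\emph{drawn at scale $\lambda$} if $M$ is uniformly distributed on the primes in
$(\lambda,2\lambda]$ and, given $M$, the vector $\zb z$ is uniformly distributed on
$\{0,\dots,M-1\}^d$.

\begin{lemma}\label{lem:corank}
Let $\zb Q(\zb y)$ be a square matrix over $\Z[\zb y]$ with $\Psi:=\det\zb Q\ne0$,
and let $g$ be the largest odd integer dividing all coefficients of $\Psi$. Draw
$(\zb z,M)$ at scale $\lambda\ge21$, and let $\kappa$ be the dimension of the
kernel of $\zb Q(\zb z)$ over $\F_M$. Then
\[
\E\,\kappa\le\frac1\lambda\Bigl(\deg\Psi+\frac53\ln g\Bigr).
\]
\end{lemma}
\begin{proof}
Fix $M$ and $\zb z$. Choose an integer matrix $\zb U$ that is invertible modulo
$M$ and whose first $\kappa$ columns reduce to a basis of the kernel. All entries
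in the first $\kappa$ columns of $\zb Q(\zb z+\zb y)\zb U$ lie in the ideal
$\mathfrak m:=(M,y_1,\dots,y_d)$ of $\Z[\zb y]$. Hence
$\Psi(\zb z+\zb y)\det\zb U\in\mathfrak m^\kappa$. Since $M\nmid\det\zb U$, the
coefficient of every monomial of degree $i<\kappa$ in $\Psi(\zb z+\zb y)$ is
divisible by $M^{\kappa-i}$.

Write $\Psi=M^{e_M}\Psi_M$, where $\Psi_M\in\Z[\zb y]$ has a nonzero reduction
$\overline\Psi_M$ modulo $M$. By the previous paragraph,
$\overline\Psi_M(\zb z+\zb y)$ contains no monomial of degree less than
$\kappa-e_M$, that is,
\[
\kappa\le e_M+\mult(\overline\Psi_M,\zb z).
\]
For fixed $M$, Lemma~\ref{lem:dkss} bounds the mean of the last term by
$\deg\Psi/M\le\deg\Psi/\lambda$. The product of the powers $M^{e_M}$ over all primes
$M\in(\lambda,2\lambda]$ divides $g$, so $\sum_Me_M\le\ln g/\ln\lambda$.
Lemma~\ref{lem:primes} now gives $\E\,e_M\le5\ln g/(3\lambda)$.
\end{proof}

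From now on let $I\subset\N_0^d$ be finite with $n=|I|\ge2$, so that $D_I\ge1$. We
put
\begin{equation}\label{eq:alphabeta}
\alpha:=n\,(5+7\ln D_I),\qquad \beta_1:=0,\qquad
\beta_\ell:=\tfrac65S_I+n\ln\ell\quad(\ell\ge2).
\end{equation}

\begin{lemma}\label{lem:contraction}
Let $\ell\in\N$, and let $(\zb z_i,M_i)\in\Z^d\times\N$, $1\le i<\ell$, be
arbitrary. Put $V:=\bigcap_{i<\ell}\ker\zb A(\zb z_i,M_i)$, with $V:=\R^n$ if
$\ell=1$, and assume $v:=\dim V\ge1$. If $(\zb z,M)$ is drawn at scale
$\lambda\ge21$, then
\[
\E\,\dim\bigl(V\cap\ker\zb A(\zb z,M)\bigr)\le\frac{\alpha v+\beta_\ell}{\lambda}.
\]
\end{lemma}
\begin{proof}
The rows of the matrices $\zb A(\zb z_i,M_i)$, $i<\ell$, span a space of dimension
$n-v$. We select $n-v$ linearly independent ones. By Theorem~\ref{thm:moments}, the
rows of $\zb W_I(\zb y)$ span $\R(\zb y)^n$ over the field of rational functions.
Thus $v$ of them complete the selected rows to an $n\times n$ matrix $\zb Q(\zb y)$
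over $\Z[\zb y]$ with $\Psi:=\det\zb Q\ne0$. This matrix does not depend on
$(\zb z,M)$, and
\begin{equation}\label{eq:degree}
\deg\Psi\le4nv.
\end{equation}
Let $\kappa$ and $g$ be as in Lemma~\ref{lem:corank}.

We first show that $K:=V\cap\ker\zb A(\zb z,M)$ satisfies $\dim K\le\kappa$. Since
$K$ is defined by integer equations, $K\cap\Z^n$ is a free abelian group of rank
$\dim K$. A basis of this group stays linearly independent modulo $M$. Indeed, if
an integer combination of the basis equals $M\zb w$ with $\zb w\in\Z^n$, then
$\zb w\in K\cap\Z^n$, and so $M$ divides all coefficients of the combination. Each
basis vector lies in $V$ and is therefore annihilated by the $n-v$ selected rows.
By Lemma~\ref{lem:congruence}, it is annihilated modulo $M$ by the other rows of
$\zb Q(\zb z)$. Hence $\dim K\le\kappa$.

Next we bound $g$. Let $\zb y\in\C^d$ with $|y_1|=\dots=|y_d|=1$. Then
$|m_{r,\zb k}(\zb y)|\le2^{\|\zb k\|_0}D_I^{4n}$ for $r<4n$. Divide each column
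$\zb k$ of $\zb Q(\zb y)$ by $2^{\|\zb k\|_0}$ and each of the $v$ moment rows by
$D_I^{4n}$. In any column of the resulting matrix, the moment entries have modulus
at most $1$, and the entries taken from any one aliasing matrix are nonnegative
with sum at most $1$. The squared Euclidean norm of the column is therefore at most
$v+\ell-1\le\ell v$. Hadamard's inequality gives
\[
|\Psi(\zb y)|\le2^{S_I}D_I^{4nv}(\ell v)^{n/2}.
\]
The coefficients of $\Psi$ are its Fourier coefficients on this torus, so they
obey the same bound, and so does $g$. If $\ell=1$, then $\zb Q$ consists of moment
rows only, and \eqref{eq:multinomial} shows that $2^{S_I}$ divides all coefficients
of $\Psi$. As $g$ is odd, the factor $2^{S_I}$ can be dropped from the bound on $g$
in this case. Using $\ln v\le v/\e$ and $\frac53\ln2<\frac65$, we obtain for all
$\ell\ge1$
\[
\frac53\ln g\le nv\Bigl(\frac{20}{3}\ln D_I+\frac{5}{6\e}\Bigr)+\beta_\ell .
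\]
Together with \eqref{eq:degree} this yields
$\deg\Psi+\frac53\ln g\le\alpha v+\beta_\ell$, and Lemma~\ref{lem:corank} completes
the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let $I\subset\N_0^d$ be finite with $n=|I|\ge2$, and let $\alpha$ and $\beta_\ell$
be given by \eqref{eq:alphabeta}. Fix $c>1$ and $\delta\in(0,1)$, and choose
$L\in\N$ and $\lambda_1,\dots,\lambda_L\ge21$ with
\[
L\ge\frac{\ln n-\ln\delta}{\ln c},\qquad
\lambda_\ell\ge c\Bigl(\alpha+\beta_\ell\min\Bigl\{1,\frac{c^{\ell-1}}{n}\Bigr\}\Bigr).
\]
Draw $(\zb z_\ell,M_\ell)$ at scale $\lambda_\ell$, independently for
$\ell=1,\dots,L$. Then, with probability at least $1-\delta$, the set
\[
\SX:=\bigcup_{\ell=1}^L\Cos(\zb z_\ell,M_\ell)
\]
is a spatial discretization of $\CP(I)$. It always satisfies
$|\SX|\le1+\sum_{\ell=1}^L\lambda_\ell$.
\end{theorem}
\begin{proof}
Put $v_0:=n$, $v_\ell:=\dim\bigcap_{i\le\ell}\ker\zb A(\zb z_i,M_i)$, and
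$w_\ell:=nc^{-\ell}$. We show $\E v_\ell\le w_\ell$ by induction, the case $\ell=0$
being trivial. If $\E v_{\ell-1}\le w_{\ell-1}$, then
$\mathbb P(v_{\ell-1}\ge1)\le\min\{1,w_{\ell-1}\}$. We condition on the first
$\ell-1$ lattices. If $v_{\ell-1}=0$, then $v_\ell=0$, and otherwise
Lemma~\ref{lem:contraction} applies. Hence
\[
\E v_\ell\le\frac{\alpha\,\E v_{\ell-1}+\beta_\ell\,\mathbb P(v_{\ell-1}\ge1)}{\lambda_\ell}
\le w_{\ell-1}\,\frac{\alpha+\beta_\ell\min\{1,1/w_{\ell-1}\}}{\lambda_\ell}
\le\frac{w_{\ell-1}}{c}=w_\ell .
\]
It follows that $\mathbb P(v_L\ge1)\le nc^{-L}\le\delta$, and
Lemma~\ref{lem:kernel} gives the first assertion. Finally, the $M_\ell$ are odd and
at most $2\lambda_\ell$, so
$|\SX|\le1+\sum_\ell(M_\ell-1)/2\le1+\sum_\ell\lambda_\ell$.
\end{proof}

The common scale $\max\{21,c(\alpha+\beta_L)\}$ is admissible for all lattices.
With the smallest admissible scales, only the last few lattices have to pay for
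$S_I$.

\begin{corollary}\label{cor:nodes}
In Theorem~\ref{thm:main}, take $c=\e$, $L=\lceil\ln(n/\delta)\rceil$, and
$\lambda_\ell=\e\,(\alpha+\beta_\ell\min\{1,\e^{\ell-1}/n\})$. Then
\[
|\SX|\le1+\e\,nL\,(5+7\ln D_I)+\e\,\bigl(\tfrac65S_I+n\ln L\bigr)(3-\ln\delta).
\]
In particular, \eqref{eq:main_intro} holds with a constant that depends only on
$\delta$.
\end{corollary}
\begin{proof}
The scales are admissible because $\e\alpha\ge10\e>21$. In the sum
$\sum_{\ell=1}^L\min\{1,\e^{\ell-1}/n\}$, the terms with $\ell-1\le\ln n$ contribute
at most $\e/(\e-1)<2$. The other terms satisfy $\ln n<\ell-1<\ln n-\ln\delta$, so
there are at most $1-\ln\delta$ of them. Now use
$\beta_\ell\le\frac65S_I+n\ln L$.
\end{proof}

\begin{example}[Downward closed sets]
Let $I$ be downward closed and $\zb k\in I$. Then $I$ contains a box with
$\prod_i(k_i+1)$ elements, so $\|\zb k\|_1<n$ and $2^{\|\zb k\|_0}\le n$. Hence
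$D_I<n$ and $S_I\le n\log_2n$. For fixed $\delta$, and also for $\delta=n^{-r}$ with
fixed $r>0$, Corollary~\ref{cor:nodes} gives
\[
|\SX|\in\OO(n\ln^2n)
\]
with a constant independent of $d$. For the downward closed set $I=\{0,1\}^d$, the
bound of~\cite{Kae24} is of order $3^dd$, that is, $n^{\log_23}\ln n$.
\end{example}

\section{Consequences for the construction}\label{sec:cons}

\subsection{A prescribed number of lattices}

\begin{corollary}\label{cor:fixedL}
Let $I\subset\N_0^d$ be finite with $n=|I|\ge2$, let $L\in\N$, and let
$\delta\in(0,1)$. Then $L$ lattices drawn independently at scale
$\max\{21,(n/\delta)^{1/L}(\alpha+\beta_L)\}$ discretize $\CP(I)$ with probability
at least $1-\delta$. In particular, $\CP(I)$ has a spatial discretization
$\Cos(\zb z,M)$ with a single prime
\[
M\le4n^2(5+7\ln D_I).
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $c=(n/\delta)^{1/L}$. For $L=1$ and $\delta=1/2$
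the scale is $2n\alpha$, because $\beta_1=0$.
\end{proof}

\begin{remark}
For a single lattice, the factor $n^2$ cannot be reduced in the worst case. This
follows from a known pigeonhole argument, cf.~\cite{KKP12,MoCh24}. Let
$I=\{(a,0),(0,a)\colon0\le a\le N\}$, so that $n=2N+1$. If $M<(N+1)^2$, two points
$\zb h\in\{0,\dots,N\}^2$ have the same residue $\zb h\cdot\zb z$. Their difference
$(a,b)\ne\zb0$ satisfies $az_1\equiv-bz_2\pmod M$. Then $T_{(|a|,0)}$ and
$T_{(0,|b|)}$ are proportional on $\Cos(\zb z,M)$. A discretizing lattice therefore
has size $M\ge(n+1)^2/4$.
\end{remark}

\subsection{Computational costs}

The construction depends on $I$ only through $n$, $D_I$ and $S_I$, which are found
in $\OO(dn)$ operations. It then draws $L$ primes and $dL$ integers.

Column $\zb k$ of $\zb A(\zb z,M)$ is the coefficient vector of
$\prod_{i\colon k_i\ne0}(X^{k_iz_i}+X^{-k_iz_i})$ modulo $X^M-1$. It has at most
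$\min\{2^{\|\zb k\|_0},M\}$ nonzero entries. Multiplying one factor at a time
computes it in $\OO(d\min\{2^{\|\zb k\|_0},M\})$ arithmetic operations, without
listing $\Mir(I)$. After this precomputation, \eqref{eq:dft} applies
$\zb C(\SX,I)$ or its transpose in
\[
\OO\Bigl(\sum_{\ell=1}^L\bigl(M_\ell\log M_\ell+\min\{|\Mir(I)|,\,nM_\ell\}\bigr)\Bigr)
\]
operations. With the parameters of Corollary~\ref{cor:nodes}, the FFT lengths are
$\OO(n\ln(2D_IL)+S_I)$. The second term is polynomial in $n$, $d$ and $\ln D_I$ for
fixed $\delta$, although it need not be nearly linear in $n$.

By Lemma~\ref{lem:kernel}, a draw can be verified by computing the rank of an
integer matrix with $\sum_\ell M_\ell$ rows, $n$ columns, and entries at most $2^d$.
Redrawing with $\delta=1/2$ until the rank is $n$ gives a certified discretization
satisfying \eqref{eq:main_intro}, in expected time polynomial in $n$, $d$ and
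$\ln D_I$.

\subsection{Conditioning}\label{ssec:cond}

For uniformly distributed generating vectors, exponential lattice sizes remain
necessary if the smallest singular value of $\zb C(\SX,I)$ is to stay bounded away
from zero. Let $\zb k=(1,\dots,1)$, $I=\{\zb k,2\zb k\}$, and
$P=T_{\zb k}-T_{2\zb k}$. Fix odd primes $M_1,\dots,M_L$ and draw the generating
vectors uniformly. The polynomial $P$ vanishes at $(1,\dots,1)$. For a node
$\zb x=\cos(2\pi j\zb z/M)$ with $0<j<M$, the vectors $j\zb z$ and $2j\zb z$ are
uniformly distributed modulo $M$, so
\[
\E|T_{\zb k}(\zb x)|=\E|T_{2\zb k}(\zb x)|
=\Bigl(\frac{\sqrt2}{M}\sum_{s=0}^{M-1}\Bigl|\cos\frac{2\pi s}{M}\Bigr|\Bigr)^d
=\Bigl(\frac{\sqrt2}{M\sin\frac{\pi}{2M}}\Bigr)^d\le\Bigl(\frac{2\sqrt2}{3}\Bigr)^d .
\]
The smallest singular value is at most $2^{-1/2}\sum_{\zb x\in\SX}|P(\zb x)|$. Its
expectation is therefore at most $(2\sqrt2/3)^d\sum_\ell M_\ell$, where
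$2\sqrt2/3<1$.

\section*{Conclusion}

Unique reconstruction from cosine transformed rank-1 lattices does not require
lattices as large as the mirrored index set. For every index set with $n\ge2$
elements and any fixed failure probability, $\OO(\ln n)$ lattices of random prime
sizes suffice, with an oversampling factor in $\OO(\ln n\,\ln(2D_I)+d)$. The same
statements hold for half-period cosine spaces and tent transformed lattices, by
the correspondence described in~\cite{KMNN21}. We do not know whether the terms
$\ln D_I$ and $S_I$ can be removed for primes $M>2N_I$, or whether one prescribed
prime can replace the random ones.

\end{document}
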